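\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title[Exponential convergence of the vertical gradient flow]{Sharp and dimension-free convergence of the vertical gradient flow for the Gaussian Monge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A23, 34G20, 49Q22}
\keywords{Polar decomposition, Lyapunov functions, Gaussian measures, optimal transport.}

\begin{document}

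\begin{abstract}
We study the gradient flow of the transport cost on the set of linear maps between two centered Gaussian measures. For matrices of positive determinant, we show that the flow converges to the optimal map outside an exceptional set of codimension one, and we find the exact exponential rate. We then exhibit a second Lyapunov function, which does not involve the covariances. It gives an explicit convergence estimate that is uniform in the dimension and in the covariances, and it gives global existence and convergence for Gaussian measures on a Hilbert space. The estimate applies whenever the inverse of the initial map is at Hilbert--Schmidt distance less than $\min\spec N$ from some positive definite operator $N$. This radius is optimal.
\end{abstract}

\maketitle

\section{Introduction}

The positive factor $P$ in the polar decomposition of a matrix $A$ is an optimal transport map between two Gaussian measures \cite{Brenier}. Modin \cite{Modin} proposed to reach it by steepest descent of the transport cost among all linear transport maps, starting from $A$. This is the \emph{vertical gradient flow}, the linear counterpart of the flow of Angenent, Haker, and Tannenbaum \cite{AHT}.

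Jansson and Modin \cite[Theorem~2]{JM} prove global existence for this flow and state that it converges to $P$ whenever $\det A>0$. They observe exponential convergence numerically, and they point to infinite dimensions as the next step. Their convergence statement needs a correction. The last step of its proof takes $P$ to be the only symmetric transport map, whereas it is only the unique positive definite one. For example, $A=-I$ is an equilibrium in the plane, although $P=I$.

In this paper we correct the theorem and strengthen it in two ways. Theorem~\ref{th:matrix} shows that convergence to $P$ fails on a set of codimension exactly one. It identifies the exponential rate through a differential inequality in which both constants are sharp. Theorem~\ref{th:uniform}, our main result, gives an explicit basin of attraction and an explicit error bound that depend neither on the dimension nor on the covariances. It holds on a Hilbert space, where even global existence is not automatic and optimal maps are in general unbounded \cite{MPZ}. The new ingredient is that, on this basin, the nuclear norm minus the trace of the \emph{inverse} of the transport map decreases along the flow, whatever the covariances are.

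The closest earlier results are the following. If the target covariance is a multiple of the identity, the flow is that of a height function on the orthogonal group with its bi-invariant metric. Dynnikov and Veselov \cite{DV} solve this flow in closed form and obtain convergence for almost all initial data. For the same metric, Alimisis and Vandereycken \cite{AV} prove linear convergence of gradient descent. For a general target covariance the metric is only right-invariant, and these results do not apply. For nonlinear maps on a bounded domain with Lebesgue measure, Nguyen and Nguyen \cite{NN} prove exponential convergence from a sufficiently small Sobolev neighborhood of the gradient of a uniformly convex function. Theorem~\ref{th:uniform}(3) is a statement of that kind for linear maps and Gaussian measures, with the optimal neighborhood and in any dimension.

\section{The Gaussian Monge problem}

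This section fixes notation and describes the critical points of the cost. The geometric framework is that of \cite{Modin,JM}.

Let $\cH$ be a real separable Hilbert space, possibly $\mathbb R^n$, and let $\GL(\cH)$ be the group of bounded operators with bounded inverse. We write $A^T$ for the adjoint and $\|A\|$ for the operator norm. The space $\HS$ of Hilbert--Schmidt operators has inner product $\langle A,B\rangle=\Tr(A^TB)$ and norm $\|\cdot\|_F$. A bounded symmetric operator is called \emph{positive definite} if its spectrum lies in $(0,\infty)$. A \emph{covariance} is an injective, positive semidefinite operator of trace class.

Let $\mu_0,\mu_1$ be centered Gaussian measures with covariances $\Sigma_0,\Sigma_1$. An operator $B$ pushes $\mu_0$ forward to $\mu_1$ if and only if $\pi(B):=B\Sigma_0B^T$ equals $\Sigma_1$.

\begin{problem}\label{prob}
Minimize $J(B)=\Tr\big(\Sigma_0(I-B)^T(I-B)\big)$ over the fiber $\pi^{-1}(\Sigma_1)\subset\GL(\cH)$.
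\end{problem}

We use the metric $\mathcal G(\dot B,\dot B)=\Tr(\Sigma_0\dot B^T\dot B)$ and the distance $d(B,B')=\|(B-B')\Sigma_0^{1/2}\|_F$. The following result is classical; see \cite{Brenier,Modin}.

\begin{theorem}\label{th:polar}
Let $\cH=\mathbb R^n$ and $M=(\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2})^{1/2}$. The fiber $\pi^{-1}(\Sigma_1)$ contains exactly one positive definite matrix, $P=\Sigma_1^{1/2}M^{-1}\Sigma_1^{1/2}$, and $P$ is the unique solution of Problem~\ref{prob}.
\end{theorem}

In infinite dimensions the fiber need not contain a positive definite operator. If it does contain one, $P$, then expanding the squares gives
\[
\mathbb E|x-y|^2=J(P)+\mathbb E\,|P^{-1/2}(y-Px)|^2
\]
for every coupling $(x,y)$ of $\mu_0$ and $\mu_1$. Hence $P$ is the unique optimal transport map. Moreover, the \emph{excess cost} $\cE(B)=J(B)-J(P)$ satisfies
\begin{equation}\label{eq:growth}
d^2(B,P)\le\|P\|\,\cE(B),\qquad B\in\pi^{-1}(\Sigma_1).
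\end{equation}

\subsection{The geometry of a fiber}\label{sec:fiber}

Let $\cH=\mathbb R^n$ with $n\ge2$. The vertical vectors at $B$, those tangent to the fiber, are the $\Omega B$ with $\Omega\Sigma_1+\Sigma_1\Omega^T=0$. Their $\mathcal G$-orthogonal complement consists of the horizontal vectors $SB$ with $S$ symmetric. The fiber is parametrized by
\begin{equation}\label{eq:param}
B=\Sigma_1^{1/2}RM^{-1}\Sigma_1^{1/2},\qquad R\in\mathrm O(n),
\end{equation}
and in this variable
\[
\cE=2\Tr\big((I-R)M\big).
\]
The matrix $P$ corresponds to $R=I$, and $\det B>0$ corresponds to $R\in\SO(n)$. We denote this component of the fiber by $\mathcal F_+$ and give it the Haar probability measure $\nu$ of $\SO(n)$. Let $m_1\le\dots\le m_n$ be the eigenvalues of $M$, and set
\begin{equation}\label{eq:constants}
\Delta=4(m_1+m_2),\qquad
\lambda=2\min_{K=-K^T\ne0}\frac{\Tr(K^TMK)}{\Tr(K^T\Sigma_1K)}.
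\end{equation}
Since $M=\Sigma_1^{1/2}P^{-1}\Sigma_1^{1/2}$, we have $\lambda\ge2/\|P\|$. If $\Sigma_0=I$, then
\[
\lambda=2\min_{i<j}\frac{p_i+p_j}{p_i^2+p_j^2},
\]
where the $p_i$ are the singular values of any matrix in the fiber.

The next lemma is the standard description of a height function on $\mathrm O(n)$; compare \cite[Section~1]{DV}. Recall that a function is \emph{Morse--Bott} if its critical set is a disjoint union of submanifolds whose tangent spaces are the kernels of the Hessian.

\begin{lemma}\label{lem:crit}
The function $\cE$ is Morse--Bott on the fiber, and its critical points are the symmetric matrices in the fiber. At each critical point in $\mathcal F_+$ other than $P$, the Hessian has a negative eigenvalue. The smallest positive critical value on $\mathcal F_+$ is $\Delta$.
\end{lemma}

\begin{proof}
The point $R$ is critical if and only if $G=RM$ is symmetric. This is equivalent to the symmetry of $B^{-T}=\Sigma_1^{-1/2}G\Sigma_1^{-1/2}$. In that case $G^2=G^TG=M^2$, so $G$ commutes with $M$. The critical points are therefore the orthogonal involutions that commute with $M$. They are given by a choice of subspace in each eigenspace of $M$, so they form a finite disjoint union of products of Grassmannians.

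In a common eigenbasis, $G=\diag(g_i)$ with $g_i=\pm m_i$. For skew-symmetric $K$,
\[
\cE(e^KR)=4\sum_{g_i<0}m_i+\sum_{i<j}(g_i+g_j)K_{ij}^2+O(\|K\|^3).
\]
The number of pairs with $g_i+g_j=0$ is the dimension of the product of Grassmannians through $R$. Thus $\cE$ is Morse--Bott. If $\det R=1$ and $R\ne I$, at least two of the $g_i$ are negative, and the remaining claims follow.
\end{proof}

\section{Vertical gradient flow}

Fix a covariance $\Sigma_0$ and an operator $A\in\GL(\cH)$ with $A-A^T\in\HS$, and put $\Sigma_1=\pi(A)$. In the right-reduced form of \cite{Modin,JM}, the vertical gradient flow is
\begin{equation}\label{eq:flow}
\dot B=\Omega B,\qquad \Sigma_1\Omega+\Omega\Sigma_1=2\Sigma_1(B^{-1}-B^{-T}),\qquad B(0)=A.
\end{equation}
This makes sense in any dimension. For invertible $B\in A+\HS$, the operator $\omega=B^{-1}-B^{-T}$ is Hilbert--Schmidt. In an orthonormal eigenbasis of $\Sigma_1$, with eigenvalues $\sigma_i>0$, the Sylvester equation has the unique solution
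\[
\Omega_{ij}=\frac{2\sigma_i}{\sigma_i+\sigma_j}\,\omega_{ij}.
\]
So \eqref{eq:flow} is a smooth differential equation on an open subset of $A+\HS$, and it has a unique maximal solution there. The formula for $\Omega$ gives
\begin{equation}\label{eq:Omega}
\Omega\Sigma_1+\Sigma_1\Omega^T=0,\qquad
S:=B^{-1}-\tfrac12\Omega=S^T,\qquad
\Tr\Omega^2\le0.
\end{equation}
By the first identity, both $\pi(B(t))$ and the constant $\Sigma_1$ solve $\dot\Sigma=\Omega\Sigma+\Sigma\Omega^T$, so the solution stays in the fiber. By the second, $\dot B=2(I-SB)$ differs from $-\nabla_{\mathcal G}J=2(I-B)$ by a horizontal vector. Thus \eqref{eq:flow} is indeed the gradient flow of $J$ on the fiber.

We first state the result for matrices. Let
\[
\tau(A)=\inf\{t\ge0:\cE(B(t))\le\Delta/2\}\in[0,\infty].
\]

\begin{theorem}\label{th:matrix}
Let $\cH=\mathbb R^n$ with $n\ge2$, and let $\Delta$ and $\lambda$ be given by \eqref{eq:constants}.
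\begin{enumerate}
\item Every solution of \eqref{eq:flow} is global and converges exponentially to a symmetric matrix in the fiber.
\item If $\det A>0$, then
\begin{equation}\label{eq:logistic}
\dot\cE\le-2\lambda\,\cE\,\Big(1-\frac{\cE}{\Delta}\Big),
\end{equation}
and neither $\lambda$ nor $\Delta$ can be increased. The limit is $P$ if and only if $\tau=\tau(A)$ is finite, and then
\[
d^2(B(t),P)\le\|P\|\,\Delta\,e^{-2\lambda(t-\tau)}\qquad\text{for }t\ge\tau.
\]
\item There are $c,\gamma>0$, depending on $\Sigma_0$ and $\Sigma_1$, such that $\nu\{\tau>t\}\le ce^{-\gamma t}$. For $\nu$-almost every $A\in\mathcal F_+$, the quantity $e^{\lambda t}d(B(t),P)$ has a finite and positive limit.
\item The set of $A\in\mathcal F_+$ for which the limit is not $P$ is closed and has Hausdorff dimension $\dim\mathcal F_+-1$.
\end{enumerate}
\end{theorem}

By Fubini's theorem, for each $\Sigma_0$ the flow therefore converges to $P$, at the exact rate $\lambda$, for Lebesgue-almost every $A$ with $\det A>0$.

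The gap $\Delta$ is small when the covariances have small eigenvalues. In infinite dimensions $M$ is compact and there is no gap at all. We therefore need a quantity other than the cost. For $B\in\GL(\cH)$, let $B^{-1}=UH$ be the ordinary polar decomposition, with $U$ orthogonal and $H$ positive definite, and define
\begin{equation}\label{eq:V}
V(B)=\tfrac12\|(I-U)H^{1/2}\|_F^2,\qquad
\eps(B)=\sqrt{\|B\|\,V(B)}.
\end{equation}
For matrices, $V(B)=\Tr H-\Tr B^{-1}$ is the sum of the singular values of $B^{-1}$ minus its trace. The number $\eps(B)\in[0,\infty]$ is scale invariant, does not involve the covariances, and vanishes exactly when $B$ is positive definite. If it is finite, then $I-U\in\HS$, and hence $B-B^T\in\HS$.

\begin{theorem}\label{th:uniform}
Let $\cH$ have finite or infinite dimension. Suppose that $A\in\GL(\cH)$ satisfies $\eps_0:=\eps(A)<1$, and put
\[
\rho_0=\frac{1-\eps_0}{(1+\eps_0)\|A\|}.
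\]
Then the following hold for every covariance $\Sigma_0$.
\begin{enumerate}
\item The solution of \eqref{eq:flow} exists for all $t\ge0$. It satisfies $\|B(t)\|\le1/\rho_0$ and $\eps(B(t))\le\eps_0e^{-\rho_0t}$.
\item The optimal transport map from $\mu_0$ to $\mu_1$ is a positive definite operator $P\in A+\HS$, and
\[
\|B(t)-P\|_F\le\frac{4\eps_0}{\rho_0}\,e^{-\rho_0t}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
The hypothesis holds on the following balls.
\begin{enumerate}
\setcounter{enumi}{2}
\item Let $N$ be positive definite and $\alpha=\min\spec N$. If $r:=\|A^{-1}-N\|_F<\alpha$, then $\eps_0\le r/\alpha$ and $\rho_0\ge(\alpha-r)/4$, so that
\[
\|B(t)-P\|_F\le\frac{16\,r}{\alpha(\alpha-r)}\,e^{-(\alpha-r)t/4}.
\]
For every $N$ the radius $\alpha$ is optimal: each larger ball around $N$ contains the inverse of an equilibrium that is not positive definite.
\end{enumerate}
\end{theorem}

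\subsection{Analysis of the flow on a compact fiber}

For a positive definite matrix $Q$, let $\cL_QK=QK+KQ$. This is a positive definite operator on the space of skew-symmetric matrices. In the variable $R$ of \eqref{eq:param}, and with $W=\Sigma_1^{-1/2}\Omega\Sigma_1^{1/2}$, the flow reads
\begin{equation}\label{eq:Rflow}
\dot R=WR,\qquad W=2\cL_{\Sigma_1}^{-1}F,\qquad F=MR^T-RM.
\end{equation}
Inequality \eqref{eq:logistic} comes from the following estimate.

\begin{lemma}\label{lem:PL}
For $R\in\SO(n)$, we have $\langle F,\cL_M^{-1}F\rangle\ge2\cE(1-\cE/\Delta)$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $M$. Put $E=I-R$ and $C=\frac12(E+E^T)=\frac12E^TE$. Then $\cE=2\Tr(MC)$ and $F_{ij}=m_jE_{ij}-m_iE_{ji}$. We sum the identity
\[
\frac{(m_jE_{ij}-m_iE_{ji})^2}{m_i+m_j}
=m_jE_{ij}^2+m_iE_{ji}^2-\frac{m_im_j}{m_i+m_j}(E_{ij}+E_{ji})^2
\]
over all $i,j$ and obtain
\begin{equation}\label{eq:PLid}
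\langle F,\cL_M^{-1}F\rangle=2\cE-4|C|_M^2,\qquad
|C|_M^2:=\sum_{i,j}\frac{m_im_j}{m_i+m_j}\,C_{ij}^2.
\end{equation}
An orthogonal projection $\Pi$ of rank two has $\Tr(M\Pi)\ge m_1+m_2$. Therefore
\[
|\Pi|_M^2\le\frac14\sum_{i,j}(m_i+m_j)\Pi_{ij}^2=\frac12\Tr(M\Pi)\le\frac2\Delta\big(\Tr(M\Pi)\big)^2.
\]
Since $R\in\SO(n)$, its normal form gives $C=\sum_k(1-\cos\theta_k)\Pi_k$, where the $\Pi_k$ are such projections. The triangle inequality for the norm $|\cdot|_M$ yields $|C|_M\le\sqrt{2/\Delta}\,\Tr(MC)$. Hence $4|C|_M^2\le2\cE^2/\Delta$, and the claim follows from \eqref{eq:PLid}.
\end{proof}

The other ingredients are standard: \L ojasiewicz's length estimate, and the cone estimate that underlies the stable manifold theorem. For the use of that theorem to exclude convergence to saddles, see \cite{LSJR}.

\begin{proof}[Proof of Theorem~\ref{th:matrix}]
The fiber is compact, so the flow $\varphi_t$ is global. Gradients and lengths below refer to the metric induced by $\mathcal G$.

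\emph{Step 1: convergence.} Near a critical point, a Morse--Bott function is a constant plus a quadratic form in suitable coordinates \cite{BH}. By Lemma~\ref{lem:crit} and compactness, there are thus $\kappa,\delta>0$ such that, for each of the finitely many critical values $\ell$,
\begin{equation}\label{eq:Loj}
|\nabla\cE|^2\ge\kappa|\cE-\ell|\qquad\text{on the band }\{|\cE-\ell|\le\delta\}.
\end{equation}
A piece of trajectory inside this band has length at most
\[
\int\frac{|\mathrm d\cE|}{\sqrt{\kappa|\cE-\ell|}}\le4\sqrt{\delta/\kappa}.
\]
Along any trajectory $\cE$ decreases to a limit $\ell$, which is a critical value because $\int_0^\infty|\nabla\cE|^2\,\mathrm dt<\infty$. By \eqref{eq:Loj}, $\cE-\ell=O(e^{-\kappa t})$. For large $t$ the remaining length is at most $2\sqrt{(\cE-\ell)/\kappa}$. This proves (1).

\emph{Step 2: the differential inequality.} The definition of $\lambda$ says that $\cL_{\Sigma_1}\le\frac2\lambda\cL_M$, so $\cL_{\Sigma_1}^{-1}\ge\frac\lambda2\cL_M^{-1}$. By \eqref{eq:Rflow},
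\[
\dot\cE=-\langle W,F\rangle=-2\langle F,\cL_{\Sigma_1}^{-1}F\rangle\le-\lambda\langle F,\cL_M^{-1}F\rangle.
\]
Lemma~\ref{lem:PL} now gives \eqref{eq:logistic}. Once $\cE<\Delta$, it follows that $e^{2\lambda t}\cE/(\Delta-\cE)$ is nonincreasing. Hence $\cE\le\Delta e^{-2\lambda(t-\tau)}$ for $t\ge\tau$, and \eqref{eq:growth} gives the distance bound. Conversely, convergence to $P$ implies $\tau<\infty$. The constant $\Delta$ cannot be increased, since there is an equilibrium with $\cE=\Delta$. The sharpness of $\lambda$ will follow from (3).

\emph{Step 3: motion near a saddle.} Consider a critical point in $\mathcal F_+$ other than $P$. The linearized vector field is self-adjoint and has a positive eigenvalue. On a small coordinate ball the flow therefore has the form
\[
(\dot x,\dot y)=(L_+x,L_-y)+f(x,y),
\]
where $\dim x\ge1$, the matrices $L_+\ge aI$ and $L_-\le0$ are symmetric, $a>0$, and $f$ has Lipschitz constant at most $a/2$. If $(\xi,\eta)$ is the difference of two solutions in the ball, then
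\begin{equation}\label{eq:cone}
\ddt\big(|\xi|^2-|\eta|^2\big)\ge2a|\xi|^2-a\big(|\xi|^2+|\eta|^2\big)=a\big(|\xi|^2-|\eta|^2\big).
\end{equation}
Consider the points whose trajectories stay in the ball during $[0,s]$. By \eqref{eq:cone}, those with a given $y$ form a set of diameter $O(e^{-as/2})$. By Fubini's theorem, the measure of all of them is $O(e^{-as/2})$.

Cover the critical points in $\mathcal F_+\setminus\{P\}$ by finitely many such open balls. A piece of trajectory of duration $s\ge1$ in a band with $\ell>0$ contains a point where $|\nabla\cE|^2\le2\delta$, and its length is at most $4\sqrt{\delta/\kappa}$. After decreasing $\delta$, compactness shows that each such piece lies in a single ball. So there are $c_1,\beta>0$ such that, for each critical value $\ell>0$ on $\mathcal F_+$ and all $s\ge0$,
\begin{equation}\label{eq:band}
\nu\{|\cE\circ\varphi_t-\ell|\le\delta\text{ for all }t\in[0,s]\}\le c_1e^{-\beta s}.
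\end{equation}
We may also assume that the bands are disjoint and that $\delta<\Delta/2$.

\emph{Step 4: the tail of $\tau$.} Put $p_b(t)=\nu\{\cE\circ\varphi_t>b\}$, and call the level $b$ \emph{good} if $p_b$ decays exponentially. Levels above $\max\cE$ are good. Let $\Lambda$ bound the absolute value of the divergence of the vector field with respect to $\nu$. By \eqref{eq:band} and Liouville's formula,
\[
p_{\ell-\delta}(t+s)\le p_{\ell+\delta}(t)+c_1e^{\Lambda t-\beta s}.
\]
The choice $s=(\Lambda+1)t/\beta$ shows that $\ell-\delta$ is good if $\ell+\delta$ is. Between two bands the gradient is bounded away from zero, so these regions are crossed in bounded time. Descending through the critical values, we find that $\Delta/2$ is good. This is the first claim in (3).

\emph{Step 5: the exact rate.} The linearization of \eqref{eq:Rflow} at $R=I$ is $-2\cL_{\Sigma_1}^{-1}\cL_M$. In suitable analytic coordinates centered at $P$, the flow is thus $\dot x=-Lx+f(x)$. Here $L$ is symmetric with smallest eigenvalue $\lambda$, and $f(x)=O(|x|^2)$ is analytic. For small complex initial values $x_0$, the inequality $\ddt|x|\le-\lambda|x|+O(|x|^2)$ gives $|x(t)|\le2|x_0|e^{-\lambda t}$. Let $\Pi$ be the orthogonal projection onto $\ker(L-\lambda)$. Duhamel's formula yields
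\[
\lim_{t\to\infty}e^{\lambda t}x(t)=\Pi x_0+\int_0^\infty e^{\lambda s}\,\Pi f(x(s))\,\mathrm ds=\Pi x_0+O(|x_0|^2).
\]
The integral converges uniformly, so the limit is an analytic function of $x_0$ that is not identically zero. Its real zero set is null, and so are the preimages of that set under $\varphi_1,\varphi_2,\dots$. By Steps 2 and 4, almost every trajectory converges to $P$. This completes the proof of (2) and (3).

\emph{Step 6: the exceptional set.} The basin of $P$ is the union of the open sets $\{\cE\circ\varphi_t<\Delta\}\subset\mathcal F_+$, so its complement is closed. An exceptional trajectory eventually stays in one of the balls of Step 3. By \eqref{eq:cone}, two points whose trajectories never leave a ball satisfy $|\xi|\le|\eta|$. Such points therefore lie on a Lipschitz graph over $y$. Taking preimages under $\varphi_1,\varphi_2,\dots$ gives the upper bound in (4).

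For the lower bound, let $\SO(2)\subset\SO(n)$ rotate the first two coordinates. Suppose that a circle $R\cdot\SO(2)$ lies in the basin. By compactness, the flow carries it into a contractible neighborhood of $I$. This is impossible, because the circle represents a nontrivial element of $\pi_1(\SO(n))$. Hence the smooth quotient map sends the exceptional set onto $\SO(n)/\SO(2)$, which has dimension $\dim\mathcal F_+-1$.
\end{proof}

\subsection{Analysis of the flow in arbitrary dimension}

We return to a general $\cH$. Let $B^{-1}=UH$ as in \eqref{eq:V}, assume that $V=V(B)$ is finite, and write
\begin{gather*}
E=I-U,\qquad C=\tfrac12(E+E^T),\qquad X=EH=H-B^{-1},\\
h=\min\spec H=1/\|B\|.
\end{gather*}
Since $U$ is orthogonal,
\begin{equation}\label{eq:E}
E^TE=EE^T=2C,\qquad E^TU=UE^T=-E.
\end{equation}
The operators $E$ and $X$ are Hilbert--Schmidt, and $C\ge0$ is of trace class. Moreover,
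\begin{equation}\label{eq:VC}
V=\Tr(CH)=h\eps^2,\qquad \|E\|_F^2=2\Tr C\le2\eps^2.
\end{equation}
The proof rests on an algebraic inequality and a dissipation identity.

\begin{lemma}\label{lem:trace}
If $V<2h$, then $\Tr X^2\le-V(2h-V)$.
\end{lemma}

\begin{proof}
We may assume that $C\ne0$. Since $\Tr C\le V/h<2$, the number $c=\|C\|$ is an eigenvalue of $C$ in $(0,2)$. The skew-symmetric operator $\frac12(U-U^T)$ preserves the corresponding eigenspace, and its square there is $-c(2-c)I\ne0$. The eigenspace thus has dimension at least two, and $c\le\frac12\Tr C$.

Write $H=hI+H_1$ with $H_1\ge0$. Put $a=h\Tr C$ and $b=\Tr(CH_1)$, so that $V=a+b$ and $2hc\le a$. We have
\[
\Tr X^2=\Tr\big(E^2(h^2I+2hH_1)\big)+\Tr\big((H_1^{1/2}EH_1^{1/2})^2\big).
\]
By \eqref{eq:E}, the symmetric part of $E^2$ is $-2C(I-C)\le-2(1-c)C$. So the first term is at most
\[
-2(1-c)h(a+2b)\le-(2h-a)(a+2b).
\]
The trace of the square of a Hilbert--Schmidt operator is at most the squared norm of its symmetric part. So the second term is at most $\|H_1^{1/2}CH_1^{1/2}\|_F^2\le b^2$. The sum of the two bounds is $V^2-2hV-2hb$.
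\end{proof}

\begin{lemma}\label{lem:diss}
Let $B(t)$ solve \eqref{eq:flow} with $V(A)<\infty$. Put $Z=H-S=X+\frac12\Omega$ and $z=\|Z\|_F$. Then $V$ is continuously differentiable along the solution, and
\begin{equation}\label{eq:diss}
\dot V=-z^2+\Tr X^2+\tfrac14\Tr\Omega^2.
\end{equation}
The functions $h$ and $\|H\|$ are locally Lipschitz, and for almost every $t$,
\begin{equation}\label{eq:edges}
\ddt\log h\ge-2z,\qquad \ddt\log\|H\|\le2(z+V).
\end{equation}
\end{lemma}

\begin{proof}
By the holomorphic functional calculus, $U$ and $H$ are $C^1$ in operator norm. Let $\Gamma=U^T\dot U$, which is skew-symmetric. From $\ddt B^{-1}=-B^{-1}\Omega$ we get
\begin{equation}\label{eq:Hdot}
\Gamma H+\dot H=-H\Omega.
\end{equation}
Subtracting the adjoint gives $\Gamma H+H\Gamma=\Omega^TH-H\Omega$, that is,
\[
\Gamma=\int_0^\infty e^{-sH}(\Omega^TH-H\Omega)e^{-sH}\,\mathrm ds.
\]
Hence $\dot E=-U\Gamma$ is continuous with values in $\HS$, and $E$ is $C^1$ with values in $\HS$. We may therefore differentiate $V=\frac12\Tr(E^TEH)$. By \eqref{eq:E} and \eqref{eq:Hdot}, the latter of which also shows that $\dot H\in\HS$,
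\[
\dot V=\Tr(C\dot H)-\Tr(E^TU\Gamma H)=\Tr\big(E(\dot H+\Gamma H)\big)=-\Tr(X\Omega).
\]
The operator $Z$ is symmetric by \eqref{eq:Omega}. Therefore
\[
z^2=\Tr Z^2=\Tr X^2+\Tr(X\Omega)+\tfrac14\Tr\Omega^2,
\]
and \eqref{eq:diss} follows.

Let $\eta$ stand for either $h$ or $\|H\|$. Both are Lipschitz functions of $H$. Fix a time $t$ at which $\eta$ is differentiable, and choose unit vectors $v_k$ with
\[
\big|\langle v_k,H(t+1/k)v_k\rangle-\eta(t+1/k)\big|\le k^{-2}.
\]
At time $t$ we then have $\langle v_k,(H-\eta)v_k\rangle\to0$. Since $H-\eta$ is semidefinite, $(H-\eta)v_k\to0$. Comparing difference quotients gives $\dot h\ge\limsup\langle v_k,\dot Hv_k\rangle$ in the first case, and $\ddt\|H\|\le\liminf\langle v_k,\dot Hv_k\rangle$ in the second. By \eqref{eq:Hdot} and $\Omega=2(Z-X)$,
\begin{align*}
\langle v_k,\dot Hv_k\rangle&=-\eta\langle v_k,\Omega v_k\rangle+o(1)\\
&=2\eta\big(\langle v_k,H^{1/2}CH^{1/2}v_k\rangle-\langle v_k,Zv_k\rangle\big)+o(1).
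\end{align*}
In the last line, the first inner product lies in $[0,V]$ and the second in $[-z,z]$. This proves \eqref{eq:edges}.
\end{proof}

The point is that the same quantity $z$ appears in \eqref{eq:diss} and in \eqref{eq:edges}. The norm of $B$ can grow, but only if $V$ decreases by a corresponding amount.

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
If $V$ vanishes at some time, the solution is a positive definite equilibrium, and (1) and (2) are trivial. In Steps 1 and 2 we therefore assume that $V>0$.

\emph{Step 1: two monotone quantities.} As long as $\eps<1$, Lemmas~\ref{lem:trace} and~\ref{lem:diss} and the inequality $\Tr\Omega^2\le0$ give, almost everywhere,
\begin{equation}\label{eq:system}
\dot V\le-z^2-V(2h-V),\qquad \dot h\ge-2hz.
\end{equation}
The covariances no longer appear. From $\eps^2=V/h$ we obtain
\[
\ddt\eps^2\le-\frac{(z-V)^2+2V(h-V)}{h}.
\]
In terms of $\zeta=(z-V)/h$, this reads
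\begin{equation}\label{eq:epsdot}
-\dot\eps\ge\frac{h}{2\eps}\big(\zeta^2+2\eps^2(1-\eps^2)\big).
\end{equation}
Thus $\eps$ is nonincreasing, and $\eps\le\eps_0<1$ on the maximal interval of existence $[0,t_*)$.

Next let $\rho=h(1-\eps)/(1+\eps)$. We use $z=h(\zeta+\eps^2)$ and then minimize over $\zeta$:
\begin{align*}
\frac{\dot\rho}{\rho}=\frac{\dot h}{h}-\frac{2\dot\eps}{1-\eps^2}
&\ge h\Big(\frac{\zeta^2}{\eps(1-\eps^2)}-2\zeta-2\eps^2+2\eps\Big)\\
&\ge h\big(-\eps(1-\eps^2)-2\eps^2+2\eps\big)=h\eps(1-\eps)^2\ge0.
\end{align*}
Hence $h\ge\rho\ge\rho_0$, that is, $\|B\|\le1/\rho_0$. Since $h(1-\eps^2)=\rho(1+\eps)^2$, inequality \eqref{eq:epsdot} gives
\begin{equation}\label{eq:epsrate}
-\dot\eps\ge\rho_0(1+\eps)^2\,\frac{\zeta^2+2\eps^2}{2\eps}\ge\rho_0\eps.
\end{equation}
This proves the estimates in (1) on $[0,t_*)$.

\emph{Step 2: global existence and convergence.} Since $B=H^{-1}U^T$, we have $\dot B=2(Z-X)B=2ZB-2EU^T$. By \eqref{eq:VC},
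\[
\|\dot B\|_F\le\frac{2z}{h}+2\sqrt2\,\eps=2\big(\zeta+\eps^2+\sqrt2\,\eps\big)\le2(1+\eps)\big(|\zeta|+\sqrt2\,\eps\big).
\]
Furthermore,
\[
|\zeta|+\sqrt2\,\eps\le\sqrt{2(\zeta^2+2\eps^2)}\le\frac{\zeta^2+2\eps^2}{\eps}.
\]
Comparison with \eqref{eq:epsrate} yields
\begin{equation}\label{eq:speed}
\|\dot B\|_F\le-\frac{4}{\rho_0}\,\dot\eps.
\end{equation}
The trajectory therefore has finite length, and it has a limit $B_*\in A+\HS$ as $t\to t_*$.

By \eqref{eq:system}, $\dot V\le-z^2-\rho_0V$. Hence
\[
V\le V(A)e^{-\rho_0t},\qquad \int_0^{t_*}e^{\rho_0t}z^2\,\mathrm dt\le V(A).
\]
By the Cauchy--Schwarz inequality, $z+V$ is integrable on $[0,t_*)$. Now \eqref{eq:edges} shows that $\|B^{-1}\|=\|H\|$ is bounded, so $B_*$ is invertible. If $t_*$ were finite, the solution could be continued from $B_*$. Thus $t_*=\infty$.

Since $\|I-U\|_F\le\sqrt2\,\eps\to0$, the positive definite operators $H^{-1}=BU$ converge in norm to the invertible operator $B_*$. So $B_*$ is positive definite. It lies in the fiber, and it is therefore the optimal map $P$. Integrating \eqref{eq:speed} over $[t,\infty)$ gives (2).

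\emph{Step 3: the ball around $N$.} Write $A^{-1}=UH=N+D$ with $\|D\|_F=r<\alpha$. As in the perturbation theory of the polar factor \cite{Li}, we derive a Sylvester equation for $E=I-U$. From $H=A^{-T}U=NU+D^TU$ we get
\[
NE+EH=D^TU-D.
\]
Hence $E=\int_0^\infty e^{-sN}(D^TU-D)e^{-sH}\,\mathrm ds$ is Hilbert--Schmidt. We take the inner product of the Sylvester equation with $E$ and use \eqref{eq:E}. This gives
\begin{equation}\label{eq:VN}
V=-\Tr(CN)-\langle E,D\rangle\le-\frac\alpha2\|E\|_F^2+r\|E\|_F\le\frac{r^2}{2\alpha}.
\end{equation}

For a unit vector $v$, put $G=E+Uvv^T=I-U(I-vv^T)$. Then $Gv=v$, so $\|G\|_F\ge1$. The symmetric part of $G$ is
\[
G_s=\tfrac12(G^TG+vv^T).
\]
It is positive semidefinite, and $\Tr G_s=\frac12(\|G\|_F^2+1)\ge\|G\|_F$. Since $\langle v,Hv\rangle=\langle Uv,(N+D)v\rangle$, the equality in \eqref{eq:VN} gives
\[
\langle v,Hv\rangle-V=\Tr(G_sN)+\langle G,D\rangle\ge(\alpha-r)\|G\|_F\ge\alpha-r.
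\]
Taking the infimum over $v$, we obtain $h-V\ge\alpha-r$. Together with \eqref{eq:VN}, this yields
\[
\eps_0^2\le\frac{V}{V+\alpha-r}\le\frac{r^2}{\alpha^2+(\alpha-r)^2}\le\frac{r^2}{\alpha^2},
\qquad
\rho_0=\frac{h-V}{(1+\eps_0)^2}\ge\frac{\alpha-r}{4}.
\]

Finally, let $r'>\alpha$, and choose a unit vector $v$ with $\langle v,Nv\rangle<r'$. For $\langle v,Nv\rangle<s<r'$, the symmetric operator $N-svv^T$ is at distance $s$ from $N$ and is not positive semidefinite. It is invertible for all but at most one such $s$, and its inverse is then an equilibrium of \eqref{eq:flow}.
\end{proof}

\section{Examples}

In the plane the flow can be solved exactly. If $R$ is the rotation by the angle $\theta$, then \eqref{eq:Rflow} becomes
\[
\dot\theta=-\lambda\sin\theta,\qquad \lambda=\frac{2\Tr M}{\Tr\Sigma_1},\qquad \cE=\Delta\sin^2\frac\theta2.
\]
Hence $\tan(\theta/2)$ is proportional to $e^{-\lambda t}$, and \eqref{eq:logistic} is an equality. The exceptional set is the single point $A=-P$. For initial data of positive determinant, this accounts for the exponential decay in the $2\times2$ experiment of \cite{JM}.

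Next let $A$ be the plane rotation $R_\phi$ by an angle $\phi\in(0,\pi]$. Then $\eps(A)=2\sin(\phi/2)$, so Theorem~\ref{th:uniform} applies for $\phi<\pi/3$. Some restriction on the angle is necessary. For $\phi=\pi/2$ and $\Sigma_0=\diag(1,s^2)$, we find
\[
P=\diag(s,1/s),\qquad \lambda=\frac{4s}{1+s^2}.
\]
The flow converges to $P$ for every $s>0$. As $s\to0$, however, the rate tends to zero and the limit is unbounded. So at $\eps(A)=\sqrt2$ no estimate is uniform in the covariance, even when $\det A>0$.

Finally, Theorem~\ref{th:uniform} covers data far above the first saddle level. Take $A=R_\phi\oplus I_2$ with $\phi<\pi/3$, and $\Sigma_0=\diag(1,1,s,s)$ with $s<1$. Then $P=I$, $\cE(A)=4(1-\cos\phi)$, and $\Delta=8s$. The ratio $\cE(A)/\Delta$ is unbounded as $s\to0$, while $\eps(A)<1$ does not change.

\section{Conclusion and outlook}

For matrices of positive determinant, the vertical gradient flow finds the polar decomposition outside a set of codimension one, and almost always at the exact rate $\lambda$. On the set $\{\eps<1\}$ its convergence is governed by a Lyapunov function that does not see the covariances. This is what allows the passage to Hilbert space.

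Three questions remain open. First, the constants $c$ and $\gamma$ in Theorem~\ref{th:matrix}(3) are not explicit, and we do not know how the time needed from a random start grows with $n$. Second, although the radius in Theorem~\ref{th:uniform}(3) is optimal, we only know that the best threshold in terms of $\eps$ lies between $1$ and $\sqrt2$. Third, all maps considered here are linear. The identity \eqref{eq:diss} is useful because $\Tr\Omega^2\le0$, and a divergence-free field $u$ on a torus satisfies the analogous relation $\int\Tr\big((\nabla u)^2\big)=0$. It would be interesting to know whether this leads to an explicit basin of attraction for the nonlinear flow of \cite{AHT}.

\begin{thebibliography}{99}

\bibitem{AV} F.~Alimisis and B.~Vandereycken, A geodesic convexity-like structure for the polar decomposition of a square matrix, arXiv:2412.13990, 2024.

\bibitem{AHT} S.~Angenent, S.~Haker, and A.~Tannenbaum, Minimizing flows for the Monge--Kantorovich problem, \emph{SIAM J. Math. Anal.} \textbf{35} (2003), 61--97.

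\bibitem{BH} A.~Banyaga and D.~E.~Hurtubise, A proof of the Morse--Bott lemma, \emph{Expo. Math.} \textbf{22} (2004), 365--373.

\bibitem{Brenier} Y.~Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} \textbf{44} (1991), 375--417.

\bibitem{DV} I.~A.~Dynnikov and A.~P.~Veselov, Integrable gradient flows and Morse theory, \emph{St. Petersburg Math. J.} \textbf{8} (1997), 429--446; arXiv:dg-ga/9506004.

\bibitem{JM} E.~Jansson and K.~Modin, Convergence of the vertical gradient flow for the Gaussian Monge problem, \emph{J. Comput. Dyn.} \textbf{11} (2024), 1--9. Statements are cited from arXiv:2305.19788.

\bibitem{LSJR} J.~D.~Lee, M.~Simchowitz, M.~I.~Jordan, and B.~Recht, Gradient descent only converges to minimizers, \emph{Proc. Mach. Learn. Res.} \textbf{49} (2016), 1246--1257.

\bibitem{Li} R.-C.~Li, New perturbation bounds for the unitary polar factor, \emph{SIAM J. Matrix Anal. Appl.} \textbf{16} (1995), 327--332.

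\bibitem{MPZ} V.~Masarotto, V.~M.~Panaretos, and Y.~Zemel, Procrustes metrics on covariance operators and optimal transportation of Gaussian processes, \emph{Sankhy\=a A} \textbf{81} (2019), 172--213.

\bibitem{Modin} K.~Modin, Geometry of matrix decompositions seen through optimal transport and information geometry, \emph{J. Geom. Mech.} \textbf{9} (2017), 335--390.

\bibitem{NN} H.~Q.~Nguyen and T.~T.~Nguyen, On global stability of optimal rearrangement maps, \emph{Arch. Ration. Mech. Anal.} \textbf{238} (2020), 671--704.

\end{thebibliography}

\end{document}
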